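# The Dimension of Visuality-Preserving Distance Metrics, with an Application to Multilabel Image Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—A retrieval distance that preserves both semantic and visual similarity should return, from any library, the relevant image that looks most like the query. We study how many dimensions or bits such a distance needs. The visual features are unit vectors in $\mathbb R^d$, $d\ge3$, an additive error $\varepsilon\le1/400$ in cosine similarity is tolerated, and the encoders are arbitrary but independent of the library. For disjoint classes, $d+1$ Euclidean dimensions suffice. If images carry subsets of $L\ge2$ labels and are relevant when they share one, then for $d\ge\varepsilon^{-1}\log L$ both the optimal Euclidean dimension and the optimal length of a weighted Hamming code are $(dL^{1/\varepsilon})^{\Theta(1)}$. In high visual dimension, every symmetric relevance relation that is not transitive forces exponential growth in $1/\varepsilon$. Nonmetric inner-product scores can be exponentially smaller. For every finite relevance relation, we show that the product of a semantic factor and a visual kernel is optimal among these scores, up to a polynomial in the optimum, $d/\varepsilon$, and the length of an annotation. For shared labels, we determine the logarithms of the Euclidean dimension and the score dimension up to absolute constant factors, for all $L$, $d$, and $\varepsilon$ in the stated ranges.

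**Index Terms**—Distance metric learning, image retrieval, Hamming distance, embedding dimension, approximate rank.

## 1 Introduction

Yang et al. [1] argued that a medical image retrieval system has two obligations. Its answers must be semantically relevant, so that they do not mislead the doctor, and they must resemble the query, so that the doctor trusts them. To meet both, they trained a single weighted Hamming distance on semantic and visual pairs. They preferred a metric to a nonmetric score on grounds of intuitiveness and robustness.

This proposal raises a question that comes before the choice of a learning algorithm: when does a compact distance with both properties exist?

### 1.1 Retrieval by Two Criteria

We ask for a modest guarantee. Whenever the library contains a relevant image, the top answer must be relevant, and its visual similarity must be within $\varepsilon$ of the best among relevant images. Irrelevant images may appear in any order. The distance is fixed in advance, so images can be added to the library or removed from it.

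Each criterion alone is inexpensive. Visual similarity needs $d$ dimensions, and sharing one of $L$ labels needs at most $L$. When every image has one class, concatenating the visual and semantic representations meets both criteria. When an image can show several findings, concatenation ranks relevant images partly by how well their labels match, which disturbs the visual order. We determine the cost of the best possible repair.

### 1.2 Main Results

The table summarizes the case of high visual dimension, $d\ge\varepsilon^{-1}\log(2+L)$. Factors polynomial in $L$ and $d$ are omitted from the last three rows.

| Relevance | Representation | Size |
|---|---|---|
| Same class | Euclidean | at most $d+1$ |
| Shared label | Euclidean or weighted Hamming | $L^{\Theta(1/\varepsilon)}$ |
| Shared label, $L\varepsilon^2\ge1$ | Inner-product score | $\exp\Theta\big(\varepsilon^{-1}\log(2+L\varepsilon^2)\big)$ |
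| Shared label, $L\varepsilon^2<1$ | Inner-product score | $\exp\Theta\big(\min\{L,\sqrt{L\log(2+1/(L\varepsilon^2))}\}\big)$ |

In this regime, two overlapping labels already force a distance of the form used in [1] to have $2^{\Omega(1/\varepsilon)}$ bits, although a nonmetric score needs only $O(d)$ dimensions. With many labels, giving up the metric no longer avoids the difficulty: at $\varepsilon=L^{-1/2}$, every score needs $2^{\Omega(\sqrt L)}$ dimensions. The lower bounds hold even if the encoders are discontinuous and are given the true labels.

Section 2 reviews related work. Section 3 develops the bounds for general relevance relations, and Section 4 applies them to classes and shared labels. The longer proofs are in the appendices.

## 2 Related Work

Combining several kinds of similarity is an established topic in metric learning [1], [2]. Our task also appears as filtered nearest neighbor search, where the filter can be handled by the index instead of the distance [3]. The difficulty that intransitive similarity poses for metric maps is well known [4], and Neyshabur et al. [5] exhibited similarity matrices for which asymmetric codes are exponentially shorter than symmetric ones.

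Dimension bounds for prescribed distance comparisons appear in [6], [7], [8], and complete bipartite graphs are a known obstruction there [6]. Recent work on retrieval studies the dimension needed to separate relevant from irrelevant documents [9], [10], including an exponential lower bound for a pattern matrix [11]. In our problem that separation is easy, and the cost comes from combining it with a visual ranking.

The closest results on combining two criteria concern sign-rank. Bun, Mande, and Thaler [12] proved that it can grow quasipolynomially under intersection, and Bun and Juvekar [13] proved that unbounded-error communication is not closed under intersection. Those results concern a single threshold. For shared labels and any fixed visual threshold $t$, the intersection is easy: it is the set where $|a\cap b|(\langle q,x\rangle-t)>0$, and this function has rank at most $L(d+1)$.

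Several of our tools have earlier sources. Forcing geometric growth along a chain of comparisons recalls Beigel's argument [14] and its extension by Bun and Thaler [15]. Rank bounds for matrices near the identity are surveyed by Alon [16]. Lemma 4.3 adapts the methods of Razborov [17] and Sherstov [18] for disjointness, with a pruning step to handle unbounded entries. Related one-sided and unbounded-entry bounds appear in [19], [20].

## 3 A Framework for Visuality-Preserving Distances

### 3.1 Preliminaries

Throughout, $d\ge3$ and $0<\varepsilon\le1/400$. Logarithms are natural, and implied constants are absolute unless stated otherwise.

Let $\mathcal A$ be a set of $M\ge2$ annotations with a reflexive relation $\sim$, where $a\sim b$ means that $b$ is relevant to $a$. In *label sharing*, $\mathcal A$ consists of the nonempty subsets of $\{1,\dots,L\}$, and $a\sim b$ means $a\cap b\ne\emptyset$.

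An image is a pair $(a,x)\in\mathcal A\times S^{d-1}$. Visual dissimilarity is
$$h(q,x)=1-\langle q,x\rangle=\tfrac12\|q-x\|^2.$$
A score $F$ is *faithful* if, for every query $p=(a,q)$, we have $F(p,(b,x))>F(p,(c,y))$ in both of the following cases:

- **(S)** $a\sim b$ and $a\not\sim c$;
- **(V)** $a\sim b$, $a\sim c$, and $h(q,y)\ge h(q,x)+\varepsilon$.

**Remark 1.** Faithfulness implies the guarantee of Section 1.1, with visual error less than $\varepsilon$. Libraries with two images show that the converse also holds.

We consider three forms of score, in which all encoding maps are arbitrary.

- $D_{\rm sc}$ is the least dimension of a faithful score $\langle\phi(p),\psi(p')\rangle$.
- $D_{\rm met}$ is the least dimension of a faithful score $-\|f(p)-f(p')\|^2$.
- $D_{\rm bit}$ is the least $T$ for which some score $-\sum_{t=1}^T\alpha_t(f_t(p)-f_t(p'))^2$, with $\alpha_t>0$ and $f_t\in\{-1,1\}$, is faithful. This is the model of [1].

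Expanding the square and dropping the term that depends only on the query gives
$$D_{\rm sc}-1\le D_{\rm met}\le D_{\rm bit}.$$
Our bounds involve the function
$$V(k)=d\log(1+k/d).$$
It is increasing and concave, with $V(0)=0$. Thus multiplying $k$ by a constant changes $V(k)$ by at most that factor. Also $V(k)\le k$, and $V(k)\ge k\log2$ for $k\le d$.

**Lemma 3.1.** *For every relevance relation, $D_{\rm sc}\ge d$. For label sharing, also $D_{\rm sc}\ge L-1$.*

The proof is in Appendix A.

### 3.2 A Product Construction

For $0<u\le\infty$, a *$u$-gate* is a real matrix $A$ indexed by $\mathcal A\times\mathcal A$ such that
$$1\le A_{ab}\le e^u\quad(a\sim b),\qquad A_{ab}\le0\quad(a\not\sim b).$$
Let $\rho_u$ be the least rank of a $u$-gate. It is nonincreasing in $u$. We multiply a gate by a visual kernel that is steep enough to override the variation of the gate among relevant annotations.

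**Lemma 3.2.** *For $\varepsilon\le u<\infty$, there are unit vectors $g(x)\in\mathbb R^N$ such that $G(q,x)=\langle g(q),g(x)\rangle$ is positive and*
$$G(q,x)>e^uG(q,y)\quad\text{whenever }h(q,y)\ge h(q,x)+\varepsilon,\tag{1}$$
*where*
$$\log N=O\big(V(\min\{u,d\}/\varepsilon)+\log(d/\varepsilon)\big).$$
*If $u\ge1/2$, the term $\log(d/\varepsilon)$ can be replaced by $\log d$.*

**Theorem 3.3.** *Let $A$ be a $u$-gate of rank $\rho$, with $u$ and $N$ as in Lemma 3.2. Then $D_{\rm sc}\le\rho N$. If $A$ is also positive semidefinite and all its diagonal entries equal $e^u\ge2$, then*
$$D_{\rm met}\le\rho N,\qquad D_{\rm bit}\le e^{O(u/\varepsilon)}(d+\log M).$$

Both statements are proved in Appendix B.

### 3.3 A Lower Bound for Metrics

Suppose that $\sim$ is symmetric. An *induced biclique* consists of disjoint sets $P,Q\subseteq\mathcal A$ such that every member of $P$ is relevant to every member of $Q$, while distinct members of the same set are irrelevant to each other.

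**Theorem 3.4.** *Suppose that a symmetric relevance relation has an induced biclique with $|P|\ge2$ and $|Q|\ge1$. Let $\kappa=2/(|P|^{-1}+|Q|^{-1})$. Then*
$$\log D_{\rm met}=\Omega\big(V(\min\{d,\log\kappa\}/\varepsilon)\big).$$

The proof, in Appendix C, averages the distances over rotations of the visual sphere. It shows that the images carrying some single annotation must be embedded almost equidistantly, with an exponentially small average error. This is possible only in high dimension.

### 3.4 Optimality of the Product Construction

Define
$$u(\lambda)=\begin{cases}\varepsilon\lambda e^{\lambda/d},&\lambda<d\log(1/\varepsilon),\\ \infty,&\text{otherwise},\end{cases}$$
and let $\lambda^*$ be the least positive integer $\lambda$ with $\log\rho_{u(\lambda)}\le\lambda$. It exists because $\rho_u\le M$ for all $u$.

**Theorem 3.5.** *For every relevance relation,*
$$\lambda^*=O\big(\log D_{\rm sc}+\log\log(2M)\big),\qquad \log D_{\rm sc}=O\big(\lambda^*+\log(d/\varepsilon)\big).$$
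*The second bound is attained by the product of a gate and a visual kernel.*

The main step extracts a gate from an arbitrary faithful score. It is proved in Appendix D.

**Lemma 3.6.** *Let $D=D_{\rm sc}$ and $n=2D+2$. Then $\rho_\infty\le D+1$. If $n^{3/d}\le1/(8\varepsilon)$, then*
$$\rho_u\le(1+4\log M)(D+1)\qquad\text{for }u=8\varepsilon n^{3/d}\log n.$$

*Proof of Theorem 3.5.* Put $\lambda=\lceil8\log n+\log(1+4\log M)\rceil$. If $u(\lambda)=\infty$, then $\log\rho_\infty\le\lambda$. Otherwise $n^{3/d}<\varepsilon^{-3/8}\le1/(8\varepsilon)$, and the value of $u$ in Lemma 3.6 is at most $u(\lambda)$. In either case $\lambda^*\le\lambda$.

For the second bound, put $\lambda=\lambda^*$ and apply Theorem 3.3 to a $u(\lambda)$-gate of least rank. If $u(\lambda)$ is finite, the inequality $1+ye^y\le e^{2y}$ gives
$$V(\lambda e^{\lambda/d})\le2\lambda.\tag{2}$$
Otherwise the gate is a $u$-gate for some finite $u\ge\varepsilon$, and $V(d/\varepsilon)\le2\lambda$. ∎

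## 4 Applications

### 4.1 Disjoint and Overlapping Classes

For a fixed symmetric relation, transitivity decides whether a compact metric exists.

**Theorem 4.1.** *Let $\sim$ be symmetric.*

1. *If $\sim$ is transitive, then $D_{\rm met}\le d+1$ and $D_{\rm bit}=O(d\varepsilon^{-2}\log(1/\varepsilon)+\log M)$.*
2. *Otherwise $\log D_{\rm met}=\Theta(\log d+V(1/\varepsilon))$. If $d\ge1/\varepsilon$, both $D_{\rm met}$ and $D_{\rm bit}$ are $(d\,2^{1/\varepsilon})^{\Theta(1)}$. In this part, the constants in the upper bounds depend on $M$.*

*Proof.* In the transitive case, number the equivalence classes and map an image of class $i$ with feature $x$ to $(x,3i)$. For a Hamming code, take the visual code at the end of Appendix B and append the binary digits of $i$ with sufficiently large weights.

Otherwise there are $a\sim b\sim c$ with $a\not\sim c$. Lemma 3.1 and Theorem 3.4, with $P=\{a,c\}$ and $Q=\{b\}$, give the lower bounds. For the upper bounds, let $A$ equal $M$ on the diagonal, $1$ on the other relevant pairs, and $0$ elsewhere. It is a $(\log M)$-gate, and it is positive semidefinite by diagonal dominance. Apply Theorem 3.3. ∎

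### 4.2 Multilabel Retrieval with a Metric

**Theorem 4.2.** *For label sharing with $L\ge2$,*
$$\log D_{\rm met}=\Theta\big(\log(Ld)+V(\min\{d,\log L\}/\varepsilon)\big).$$
*If $d\ge\varepsilon^{-1}\log L$, both $D_{\rm met}$ and $D_{\rm bit}$ are $(dL^{1/\varepsilon})^{\Theta(1)}$.*

*Proof.* The matrix $A_{ab}=L|a\cap b|/\sqrt{|a||b|}$ is a positive semidefinite $(\log L)$-gate of rank $L$ with diagonal $L$. Theorem 3.3 gives the upper bounds.

For $L\ge4$, arrange $\lfloor\sqrt L\rfloor^2$ labels in a square. Its rows and columns form an induced biclique with $\kappa=\lfloor\sqrt L\rfloor$. For $L=2,3$, take $P=\{\{1\},\{2\}\}$ and $Q=\{\{1,2\}\}$. In both cases $\log\kappa=\Omega(\log L)$, so Theorem 3.4 and Lemma 3.1 give the lower bounds. ∎

The framework of [1] adds one bit per round. These lower bounds therefore apply to the number of rounds that it needs to become faithful, whatever weak learner is used.

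### 4.3 Multilabel Retrieval with a Nonmetric Score

By Theorem 3.5, it remains to estimate the rank of a gate.

**Lemma 4.3.** *For label sharing with $L\ge2$:*

1. *If $0<u\le1$, then $\log(\rho_u+1)=\Theta\big(\min\{L,\sqrt{L\log(2/u)}\}\big)$.*
2. *If $1\le u<\infty$, then $\log(\rho_u+1)+u=\Omega(e^{-u}\sqrt L)$.*
3. *For every integer $1\le t\le L$, we have $\log\rho_{1+\log t}=O(\log t+\sqrt{L/t})$.*

**Theorem 4.4.** *For label sharing with $L\ge2$,*
$$\log D_{\rm sc}=\Theta\big(\log(Ld)+\min\{L,\Lambda_1,\Lambda_2\}\big),$$
*where*
$$\Lambda_1=\sqrt{L\log\Big(2+\frac1{L\varepsilon^2}\Big)},\qquad \Lambda_2=V\Big(\frac{\min\{d,\log(2+L\varepsilon^2)\}}{\varepsilon}\Big).$$

The proofs are in Appendices E and F. The three terms correspond to an exact gate, an almost constant gate, and a coarse gate with a steep visual kernel.

## 5 Conclusion and Discussions

Preserving visual order among relevant images is inexpensive for disjoint classes, the setting of the experiments in [1]. With overlapping annotations and high-dimensional features, a Euclidean or Hamming distance must have size exponential in $1/\varepsilon$. A nonmetric score avoids this cost when there are few labels, but not when there are many. Keeping the labels as a separate filter solves the same task with $L$ bits and $d$ coordinates per image.

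The bounds concern worst-case faithfulness over all libraries, and they do not exclude a small average error on a particular data set. The constants in the exponents are not optimized. We have not determined $D_{\rm bit}$ in low visual dimension, and an analogue of Theorem 3.5 for metrics remains open.

## Appendix A: Proof of Lemma 3.1

The first claim follows the Borsuk–Ulam approach of [21]. Fix $a$, and put $z(x)=\psi(a,x)-\psi(a,-x)$. By (V), $\langle\phi(a,q),z(x)\rangle>0$ whenever $\langle q,x\rangle\ge1/2$. Let $X=-X$ be a finite $1/2$-net of the sphere. The map
$$q\mapsto\sum_{x\in X}\max\{0,\langle q,x\rangle-\tfrac12\}\,z(x)$$
is continuous and odd. It never vanishes, since its inner product with $\phi(a,q)$ is positive. By the Borsuk–Ulam theorem, $D_{\rm sc}\ge d$.

For label sharing, fix $x$. By (S), every nontrivial bipartition of the $L$ points $\psi(\{i\},x)$ is strictly separated by a hyperplane. Radon's theorem gives $L\le D_{\rm sc}+1$. ∎

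## Appendix B: Proofs of Lemma 3.2 and Theorem 3.3

**The kernel.** For an integer $k\ge1$, let $G_k(q,x)=((2+\langle q,x\rangle)/3)^k$. This kernel is positive semidefinite, has unit diagonal, is at least $3^{-k}$, and has rank at most $\binom{d+k}{d}\le e^{d+V(k)}$. Increasing $h$ by $s$ divides it by at least $e^{ks/3}$.

Let $Z$ be an $\varepsilon/8$-net with $|Z|\le(24/\varepsilon)^d$, and let $\hat x$ be a net point nearest to $x$. Rounding both arguments changes $h$ by at most $\varepsilon/4$, so a gap of $\varepsilon$ remains at least $\varepsilon/2$. With $k=\lceil12u/\varepsilon\rceil$, the kernel $\hat G(q,x)=G_k(\hat q,\hat x)$ therefore has ratio at least $e^{2u}$ in (1). There are three cases.

- If $u\ge d$, use $N\le|Z|=e^{O(V(d/\varepsilon))}$.
- If $\varepsilon d\le u<d$, use $N\le e^{d+V(k)}=e^{O(V(u/\varepsilon))}$.
- If $u<\varepsilon d$, use the Johnson–Lindenstrauss lemma [22]. It replaces $|Z|$ unit vectors by unit vectors in dimension $O(\eta^{-2}\log|Z|)$, changing inner products by at most $\eta$. With $\eta=3^{-k}\varepsilon/4$, each entry of $\hat G$ changes by a factor in $[1-\varepsilon/4,1+\varepsilon/4]$. The ratio in (1) then exceeds $e^{2u-\varepsilon}\ge e^u$. Moreover, $\log N=O(u/\varepsilon+\log(d/\varepsilon))$ and $u/\varepsilon=O(V(u/\varepsilon))$.

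Only the last case needs the term $\log(d/\varepsilon)$. There, $u\ge1/2$ implies $1/\varepsilon<2d$. This proves Lemma 3.2.

**The product.** The score $A_{ab}G(q,x)$ has rank at most $\rho N$. It is positive exactly on relevant pairs, which gives (S), and (1) gives (V). If $A$ is positive semidefinite with constant diagonal, the score is the Gram kernel of vectors of equal length. Their Euclidean distances induce the same ranking.

**The bits.** Under the additional hypotheses, $K=e^{-u}A_{ab}\hat G(q,x)$ is the Gram kernel of at most $M|Z|$ unit vectors. Comparisons in (S) have gap at least $\gamma=e^{-u}3^{-k}$. Those in (V) have gap at least $(e^u-1)3^{-k}\ge\gamma$.

A random hyperplane separates two unit vectors with probability $\arccos(K)/\pi$ [23]. The corresponding probabilities thus differ by at least $\gamma/\pi$. By Hoeffding's inequality and a union bound, some choice of
$$O(\gamma^{-2}\log(M|Z|))\le e^{O(u/\varepsilon)}(d+\log M)$$
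hyperplanes preserves all comparisons. This proves Theorem 3.3.

The same argument for the kernel $\langle\hat q,\hat x\rangle$, with $\gamma=\varepsilon/2$, gives a purely visual code with $O(d\varepsilon^{-2}\log(1/\varepsilon))$ bits. ∎

## Appendix C: Proof of Theorem 3.4

Let $f$ be a faithful embedding in $\mathbb R^D$, and note that $\kappa\ge4/3$. Fix an integer $3\le r\le d$ for which
$$\tau=4\varepsilon\max\{1,r/\log\kappa\}\le1.$$
We first prove
$$D\ge2^{-10}(2\tau)^{-(r-1)/2}.\tag{3}$$

Restrict the features to $S^{r-1}$, and round them measurably to a finite $\varepsilon/4$-net before applying $f$. Now $f$ is measurable, takes finitely many values, and is faithful with tolerance $2\varepsilon$. Write $\Delta(p,p')=\|f(p)-f(p')\|^2$.

For independent uniform $q,x$, the dissimilarity $h$ has density $\nu(h)\propto(h(2-h))^{(r-3)/2}$. For $\tau\le h<2$,
$$\frac{\nu(h)}{\nu(h-2\varepsilon)}\le\Big(1+\frac{4\varepsilon}{\tau}\Big)^{r/2}\le\sqrt\kappa.\tag{4}$$
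A cap of angular radius $\vartheta\le\pi/2$ has measure at most $\sin^{r-1}\vartheta$. Hence $\sigma:=\Pr[h<\tau]\le(2\tau)^{(r-1)/2}$.

**Averaging over rotations.** Let $\delta_{ab}(h)$ be the mean of $\Delta((a,q),(b,x))$ over a uniformly rotated pair with dissimilarity $h$. Then $\delta_{ab}=\delta_{ba}$. Applying (V) to a uniformly rotated triple gives
$$\delta_{aa}(h)\ge\delta_{ab}(h-2\varepsilon)\qquad(a\sim b,\ h\ge2\varepsilon).\tag{5}$$
Let $X(h)$ be the average of $\delta_{ab}(h)$ over $P\times Q$. For $S\in\{P,Q\}$, let $O_S$ be the average of $\int\delta_{aa}\,\nu$ over $a\in S$.

If $|S|\ge2$ and $a\in S$, let $\theta(a,q)$ be the mean of $\Delta((a,q),(c,y))$ over $c\in S\setminus\{a\}$ and uniform $y$. By (S), this number exceeds the squared distance from $(a,q)$ to every relevant image. Let $\theta_S$ be its mean over $a\in S$ and $q$. Let $\theta$ be the least $\theta_S$ among the sides with at least two elements.

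Then $w(h)=\theta-X(h)$ is nonnegative. Put $\bar w=\int w\,\nu$. Using $\delta_{aa}\ge0$ for $h<\tau$, and (4) and (5) for $h\ge\tau$, we obtain for both sides
$$\theta-O_S\le\sigma\theta+\sqrt\kappa\,\bar w.\tag{6}$$

**Using the Euclidean structure.** For two distributions in Euclidean space, twice the mean squared distance between them is at least the sum of the mean squared distances within them. Indeed, the difference is twice the squared distance between their means.

Apply this to the uniform distributions on images annotated by $P$ and by $Q$. The mean between the sides is $\theta-\bar w$. The mean within side $S$ is at least $\theta-(\theta-O_S)/|S|$. Together with (6), this gives
$$\kappa\bar w\le\sigma\theta+\sqrt\kappa\,\bar w.$$
Substituting back into (6),
$$\theta-O_S\le\frac{\sqrt\kappa}{\sqrt\kappa-1}\,\sigma\theta\le8\sigma\theta.$$
Choose the side with $\theta_S=\theta$. By averaging, it contains an annotation $a$ for which
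$$W(q,x):=\theta(a,q)-\Delta((a,q),(a,x))\ge0,\qquad\mathbb EW\le8\sigma t,$$
where $t=\mathbb E_q\theta(a,q)>0$.

**Bounding the dimension.** Let $Y_q=f(a,q)-\mathbb E_xf(a,x)$, with covariance matrix $\Sigma$. Averaging
$$W(q,x)-W(q,x')-W(q',x)+W(q',x')$$
over $q',x'$ gives $2\langle Y_q,Y_x\rangle$. Therefore $\mathbb E|\langle Y_q,Y_x\rangle|\le16\sigma t$.

For every $q$, the set $f(a,S^{r-1})$ lies within distance $\sqrt{\theta(a,q)}$ of $f(a,q)$. Its squared diameter is thus at most $4t$, and $|\langle Y_q,Y_x\rangle|\le4t$. It follows that
$$\operatorname{tr}\Sigma^2=\mathbb E\langle Y_q,Y_x\rangle^2\le64\sigma t^2.$$
If $\sigma\le1/16$, then $\operatorname{tr}\Sigma=(t-\mathbb EW)/2\ge t/4$, and
$$D\ge\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}\ge\frac1{1024\sigma}.$$
For $\sigma>1/16$, the bound $D\ge1/(1024\sigma)$ is trivial. This proves (3).

**Choosing $r$.** Put $k=\min\{d,\log\kappa\}/\varepsilon\ge100$ and $r=\min\{d,\lfloor k/32\rfloor\}$. If $r=d$, then $2\tau=8d/k\le1/4$. If $r<d$, then $2\tau\le1/4$ and $r-1=\Omega(k)$. In either case, (3) gives $\log D+10\log2=\Omega(V(k))$. Since $D\ge d-1\ge2$, the theorem follows. ∎

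## Appendix D: Proof of Lemma 3.6

Let $F$ be faithful of dimension $D$. Fix the query feature and the image feature. By (S), subtracting a suitable constant from each row and rescaling the row gives an $\infty$-gate. Hence $\rho_\infty\le D+1$.

For the second claim, put $\tau=n^{-3/d}/2\ge4\varepsilon$. A maximal $s$-separated subset of $S^{d-1}$ has at least $s^{-(d-1)}$ points, because the projections of its $s$-balls cover the unit ball of $\mathbb R^{d-1}$. Since $2/(d-1)\le3/d$, there are $q_1,\dots,q_n$ with pairwise dissimilarities at least $\tau$.

Let $J=\lfloor\tau/\varepsilon\rfloor$, so that $J-1\ge\tau/(2\varepsilon)$ and $u(J-1)/2\ge\log n$. For each $i$, choose a chain of features $x_{ij}$, $0\le j<J$, with $h(q_i,x_{ij})=j\varepsilon$. In particular, $x_{i0}=q_i$.

Only finitely many images have these features. By (S), we can choose constants $\beta_{ai}$ so that, on these images,
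$$W_{ai}(b,x)=F((a,q_i),(b,x))-\beta_{ai}$$
is positive exactly when $a\sim b$. Let $m_{ai}(j)$ and $M_{ai}(j)$ be the minimum and maximum of $W_{ai}(b,x_{ij})$ over $b$ with $a\sim b$. By (V),
$$0<M_{ai}(j+1)<m_{ai}(j).\tag{7}$$

Call a position $(i,j)$ with $1\le j<J$ *flat for $a$* if $M_{ai}(j)\le e^um_{ai}(j)$. Call chain $i$ *steep for $a$* if at least half of these $J-1$ positions are not flat. For a steep chain $i$ and every $l\ne i$, (V) and (7) give
$$0<W_{ai}(a,q_l)<m_{ai}(J-1)\le e^{-u(J-1)/2}M_{ai}(1)<\frac{W_{ai}(a,q_i)}n.$$
Thus the matrix $(W_{ai}(a,q_l))$, with $i,l$ ranging over the steep chains, is strictly diagonally dominant and hence nonsingular. Its rank is at most $D+1$. At most $n/2$ chains are therefore steep, and at least a quarter of all positions are flat for $a$.

By averaging, any set of annotations has a position that is flat for at least a quarter of its members. Greedy selection gives at most $1+4\log M$ positions such that each annotation $a$ has a flat position $(i,j)$ among them. Define its row by
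$$A_{ab}=W_{ai}(b,x_{ij})/m_{ai}(j).$$
This is a $u$-gate. The rows assigned to position $(i,j)$ lie in the span of the constant function and the $D$ coordinates of $b\mapsto\psi(b,x_{ij})$. The rank bound follows. ∎

## Appendix E: Proof of Lemma 4.3

**Upper bounds.** We construct gates that vanish on disjoint pairs, allowing empty label sets as well. The indicator of intersection has rank at most $2^L$, so assume $u\le1$ and $\log(2/u)\le L$.

For $0<\eta\le1/3$, the OR of $L$ bits has a pointwise $\eta$-approximating polynomial of degree $O(\sqrt{L\log(1/\eta)})$ [24]. Take $\eta=u/32$, symmetrize, and subtract the constant term. This gives a symmetric multilinear polynomial $p$ of degree $k=O(\sqrt{L\log(2/u)})$, with $p(0)=0$ and $|p-1|\le u/16$ on the rest of $\{0,1\}^L$.

Let $c_j$ be its common coefficient in degree $j$. Its expectation on independent Bernoulli$(z)$ bits is $\sum_jc_j\binom Ljz^j$, which is bounded by $2$ on $[0,1]$. Expansion in shifted Chebyshev polynomials gives
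$$w:=\sum_j|c_j|\binom Lj=e^{O(k)}.$$
Sample monomials with probabilities proportional to the absolute values of their coefficients. By Hoeffding's inequality and a union bound, a combination of $O(w^2L/u^2)$ nonconstant monomials approximates $p$ within $u/16$ on the cube.

A monomial evaluated on the indicator of $a\cap b$ is a rank-one matrix that vanishes on disjoint pairs. Dividing the combination by $1-u/8$ therefore gives a $u$-gate, with the rank claimed in part 1.

For part 3, split the labels into $t$ groups of size at most $\lceil L/t\rceil$ and add their $1$-gates. The sum vanishes on disjoint pairs and lies in $[1,et]$ on the others.

**Lower bounds.** Both claims are trivial for bounded $L$, so let $m=\lfloor L/8\rfloor$ be large. Take a $u$-gate $A$ of least rank, and put $B_{ab}=1-2A_{ab}/(1+e^u)$. Then $B$ has rank at most $r=\rho_u+1$. It satisfies $B_{ab}\ge1$ on disjoint pairs and $|B_{ab}|\le\tanh(u/2)\le\delta$ on intersecting pairs, where
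$$\delta=u/2\ \text{ in part 1},\qquad\delta=1-e^{-u}\ \text{ in part 2}.$$

*A structured submatrix.* Use $m$ blocks of eight labels, each indexed by $\{1,2,3,4\}\times\{\pm1\}$. In one block, a row chooses a single label $(i,s)$, and we list each choice twice. A column chooses $y\in\{\pm1\}^4$ and holds the four labels $(i,y_i)$.

The $16\times16$ matrix $H$ with entries $sy_i$ equals $1$ on intersecting pairs and $-1$ on disjoint pairs. Its row and column sums vanish, and its operator norm is $8$. Choosing a row or a column in every block restricts $B$ to an $n\times n$ matrix, where $n=16^m$. Each row and each column contains exactly $2^{-m}n$ disjoint pairs.

*Removing large entries.* Take a maximal matching of entries greater than $r$. Say that two of its entries $(a,b)$ and $(a',b')$ conflict if $a\cap b'=\emptyset$ or $a'\cap b=\emptyset$. Each entry conflicts with at most $2^{1-m}n$ entries, including itself.

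Any $r+1$ pairwise nonconflicting entries would form the diagonal of a strictly diagonally dominant submatrix, contradicting the rank bound. The matching thus has at most $r2^{1-m}n$ entries. Set its rows and columns to zero. The resulting matrix $B'$ has rank at most $r$ and entries of absolute value at most $r$. Its trace norm is therefore at most $r^{3/2}n$. Under any distribution with uniform marginals, the zeroed rows and columns have total probability at most $\eta=r2^{2-m}$.

*A univariate polynomial.* With $E$ the $16\times16$ all-ones matrix, define
$$P(z)=n^{-2}\sum_{a,b}B'_{ab}\,(E+zH)^{\otimes m}_{ab}.$$
For complex $|z|\le2$, we have $\|E+zH\|=\max\{16,8|z|\}=16$. Hence $|P(z)|\le r^{3/2}$.

For real $z\in[-1,1]$, the weights in this sum form a distribution with uniform marginals. The pair is disjoint with probability $((1-z)/2)^m$, and its conditional distribution is then the one at $z=-1$. Consequently,
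$$P(-1)\ge1-\eta,\qquad\Big|P(z)-\Big(\frac{1-z}2\Big)^mP(-1)\Big|\le\delta.\tag{8}$$

Put $\gamma=\min\{\delta,1-\delta\}/8$, $g=\log(1/\gamma)$, and $t=g/m$. If $\eta>\gamma$ or $t>1/2$, then $\log r+g=\Omega(m)$.

Otherwise, let $Q$ be the Taylor polynomial of $P/P(-1)$ at zero of degree
$$k=\lceil\log_2(2r^{3/2}/\gamma)\rceil=O(\log r+g).$$
Cauchy's estimates bound its error on $[-1,1]$ by $\gamma$. By (8), $Q(-1)\ge1-\gamma$, while $|Q|\le\delta+4\gamma$ on $[-1+2t,1]$. The extremal growth of the Chebyshev polynomial $T_k$ gives
$$\frac{1-\gamma}{\delta+4\gamma}\le T_k(1+4t)\le\cosh(k\sqrt{8t}).\tag{9}$$

In part 2, the left side of (9) is at least $1+3\gamma$. Thus $8k^2t\ge\gamma$, and $g\le1/\gamma$ gives $k\ge\gamma\sqrt{m/8}$. Since $\gamma=e^{-u}/8$, part 2 follows.

In part 1, the left side is at least $5/(4u)$, and $g=\log(16/u)$. Hence $k=\Omega(\sqrt{mg})$. Including the earlier alternative, we have
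$$\log r+g\ge c\min\{m,\sqrt{mg}\}$$
for an absolute constant $0<c\le1$. If $g\le c^2m/4$, this yields $\log r\ge(c/2)\sqrt{mg}$. For larger $g$, increase $u$ until $g=c^2m/4$. This keeps $u\le1$ because $m$ is large, and monotonicity of $\rho_u$ gives $\log r=\Omega(m)$. ∎

## Appendix F: Proof of Theorem 4.4

Write $u_0=\log(2+L\varepsilon^2)$ and $k_0=u_0/\varepsilon$.

**Upper bound by $L$.** The indicator of intersection times the kernel $G_1$ of Appendix B is faithful. Its rank is at most $2^L(d+1)$.

**Upper bound by $\Lambda_1$.** If $\varepsilon\le1/L$, multiply an $\varepsilon/4$-gate by $G_1$. By Lemma 4.3, the logarithm of the rank is $O(\Lambda_1+\log d)$.

If $\varepsilon>1/L$, apply Theorem 3.3 with $u=\min\{1,\varepsilon\sqrt L\}$. The gate contributes $O(\Lambda_1)$ to the logarithm of the rank, and the kernel contributes $O(\sqrt L+\log(Ld))$.

**Upper bound by $\Lambda_2$.** We have $\Lambda_2\ge1$. Use part 3 of Lemma 4.3 with $t=\lceil L/\Lambda_2^2\rceil$ and $u=1+\log t$. The gate contributes $O(\log L+\Lambda_2)$, so it suffices to show that $V(\min\{u,d\}/\varepsilon)=O(\Lambda_2)$. This is immediate if $u_0\ge d$.

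Otherwise $\Lambda_2=V(k_0)$. With $y=k_0/d$, the inequality $\log(1+y)\ge y/(1+y)$ gives $\varepsilon\Lambda_2\ge1/(2+2y)$. Hence $t\le4e^{u_0}(1+y)^2$, and $u\le Cu_0(1+y)$ for an absolute constant $C$. It follows that
$$V(u/\varepsilon)\le d\log(1+Cy(1+y))\le V(Ck_0)+V(k_0)=O(\Lambda_2).$$

**Lower bound.** Put $\lambda=\lambda^*$. Lemma 3.1 and Theorem 3.5 give $\lambda+\log(Ld)=O(\log D_{\rm sc})$. It remains to prove
$$\lambda+\log L=\Omega(\min\{L,\Lambda_1,\Lambda_2\}).$$
If $u(\lambda)=\infty$, then $2\lambda\ge V(d/\varepsilon)\ge\Lambda_2$. Otherwise put $k=\lambda e^{\lambda/d}$ and $u=\varepsilon k$, so that $\log\rho_u\le\lambda$. By (2), we are done unless
$$V(k)\le V(k_0)/4.\tag{10}$$

Suppose first that $L\varepsilon^2\ge1$. Concavity and (10) give $u\le u_0/4$. Apply part 2 of Lemma 4.3 at the parameter $1+u_0/4=O(\log L)$. Since $L\varepsilon^2\ge e^{u_0}/3$,
$$\lambda+\log L=\Omega(e^{-u_0/4}\sqrt L)=\Omega(e^{u_0/4}/\varepsilon)=\Omega(k_0)=\Omega(\Lambda_2).$$

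Suppose now that $L\varepsilon^2<1$. Then $u_0<2$, so (10) gives $2V(k)\le V(1/\varepsilon)$. This is equivalent to $u(2+k/d)\le1$, and in particular $u\le1/2$. Since $e^{\lambda/d}\le1+k/d$, we also have
$$u\le\varepsilon\lambda(1+k/d)\le\varepsilon\lambda/u.$$
Let $z=1/(\varepsilon\sqrt L)>1$, so that $\Lambda_1=\sqrt{L\log(2+z^2)}$. If $\lambda\ge\sqrt{Lz}$, then $\lambda=\Omega(\Lambda_1)$. Otherwise $u^2\le\varepsilon\lambda<z^{-1/2}$, and so $\log(2/u)=\Omega(\log(2+z^2))$. Part 1 of Lemma 4.3 now gives $\lambda=\Omega(\min\{L,\Lambda_1\})$. ∎
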